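# Interpolation of Space-Varying Parameters by Diffusion LMS: A Staircase Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a diffusion LMS network reports *between* its nodes when a space-varying parameter is expanded in $N_b$ Chebyshev polynomials and $N_b$ is proportional to the number $N$ of nodes. The domain splits into zones indexed by $m=0,1,2,\dots$. In zone $0$ the mean estimate converges to the true field. In zone $m$, up to an explicit offset, the field is multiplied by a Dirichlet kernel that equals one at the nodes and has average $1/(2m+1)$.

For equally spaced nodes we locate the zones for every ratio $\alpha=\lim N_b/N$, on all time scales from a polynomial transient to steady state. At subexponential times the recovered fraction of the domain is exactly $\sqrt{(1-\alpha^2/\pi^2)_+}$. This holds even for $N_b<N$, where the algorithm is asymptotically unbiased. At exponential times the zones are given by elliptic integrals. We also show that $N_b=2N$ is the sharp limit for recovering the whole field by repositioning the nodes.

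## I. Introduction

Diffusion strategies were designed for networks whose nodes estimate a common vector [2]. Abdolee, Champagne and Sayed [1] extended them to space-varying parameters by expanding the unknown field in Chebyshev polynomials and estimating the coefficients. Every node can then evaluate the field where nothing is measured. They choose this basis partly to avoid Runge's phenomenon, and their Remark 4 recommends the method for interpolation even when $N_b>N$. However, they evaluate the field error only at the nodes, and they leave the penalty due to rank deficiency in terms of Jordan factors. We ask which function the network actually produces between its nodes.

Much of the related literature concerns worst-case stability. This includes the impossibility theorem for equispaced samples [3] and exponential rates for Vandermonde condition numbers [4]. Convergent interpolants can be built by raising the degree [5] or by minimizing a Sobolev norm [6], but LMS does not select these interpolants. Minimum-norm Chebyshev and Legendre interpolants were recently studied in [7], with attention to degrees much larger than the number of nodes. The closest exact results concern Fourier and cosine features on regular grids [8], [9]. There, distinct features coincide at all nodes, and the minimum-norm solution divides the signal among these aliases. Local aliasing is related to Runge instability in [10]. To our knowledge, none of these works gives the limiting interpolant on equispaced nodes in the proportional regime, or its evolution during learning.

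In this paper we obtain both. Chebyshev polynomials on equispaced nodes lack the global alias structure of [8], [9], and the sampling matrix can be exponentially ill-conditioned. We show that equal division among aliases nevertheless holds locally. The number of aliases varies over space and time, and an explicit equilibrium measure determines it. The limit does not depend on the combination matrices, step-sizes or regressor covariances. The proof uses constrained equilibrium measures, an idea due to Rakhmanov [11], and contour integrals with a Gaussian multiplier, as in sampling theory [12].

Section II describes the model. Section III states the results, Section IV evaluates them in examples, and Section V concludes. The longer proofs are in the appendices.

*Notation:* Boldface letters are random, $\mathrm j=\sqrt{-1}$, and $\mathbb 1$ is the all-ones vector. For a block vector, $\|x\|_{b,\infty}=\max_k\|x_k\|$. We write $n=N_b$, and $\mathcal P_n$ denotes the real polynomials of degree less than $n$. The measure $d\nu=dt/(\pi\sqrt{1-t^2})$ on $[-1,1]$ has $L^2$ norm $\|\cdot\|_\nu$.

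## II. Modeling and Problem Formulation

We map the domain of [1] to $[-1,1]$, so that the basis is $T_0,\dots,T_{n-1}$. Let $\rho$ be a positive real-analytic probability density on $(-1,1)$, and set
$$F(t)=\int_{-1}^t\rho,\qquad s(t)=(N+1)F(t).$$
The nodes $X=\{t_1,\dots,t_N\}$ are defined by $s(t_k)=k$. The equally spaced network of [1] has $\rho=1/2$. We write $\|f\|_X=\max_k|f(t_k)|$.

Let $b_k=[T_0(t_k),\dots,T_{n-1}(t_k)]^T$ and $B_k=I_M\otimes b_k^T$, with $M$ fixed. Node $k$ observes
$$\boldsymbol d_k(i)=\boldsymbol u_{k,i}B_kw^o+\boldsymbol v_k(i),$$
where $w^o$ stacks the coefficients of the $M$ entries of the field. Starting from $\boldsymbol w_{k,0}=0$, the network runs the version of the algorithm used in the experiments of [1]:
$$\begin{aligned}
\boldsymbol\psi_{k,i}&=\boldsymbol w_{k,i-1}+\mu_k\sum_\ell c_{\ell,k}B_\ell^T\boldsymbol u_{\ell,i}^T\big(\boldsymbol d_\ell(i)-\boldsymbol u_{\ell,i}B_\ell\boldsymbol w_{k,i-1}\big),\\
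\boldsymbol w_{k,i}&=\sum_\ell a_{\ell,k}\boldsymbol\psi_{\ell,i}.
\end{aligned}\tag{1}$$
Here $A=[a_{\ell,k}]$ is left-stochastic and $C=[c_{\ell,k}]$ is right-stochastic.

**Assumption 1.** The regressors are i.i.d. over time and independent over space, with $R_{u,k}=\mathbb E[\boldsymbol u_{k,i}^T\boldsymbol u_{k,i}]$. The noise has zero mean and is independent of the regressors. ∎

Put $H_k=\mu_k\sum_\ell c_{\ell,k}B_\ell^TR_{u,\ell}B_\ell$.

**Assumption 2.** There is a constant $q$, independent of $N$, such that:

1. $a_{\ell,k}\ge N^{-q}$ whenever $|\ell-k|\le1$.
2. The Perron vector $p$, defined by $Ap=p$ and $\mathbb 1^Tp=1$, has entries at least $N^{-q}$.
3. $\mu_k\ge N^{-q}$, $R_{u,k}\ge N^{-q}I$ and $H_k\le(2-N^{-q})I$. ∎

The uniform, Metropolis and relative-degree rules on a line satisfy the first two conditions. So does $A=\mathbb 1\mathbb 1^T/N$, which gives centralized LMS.

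We let $N\to\infty$ with $i=i_N$, in such a way that
$$\frac nN\to\alpha\in(0,\infty),\qquad \frac{\log i}{2N}\to\beta\in[0,\infty].\tag{2}$$
Thus $\beta=0$ covers all subexponential running times. As in [1], each entry of the field lies in $\mathcal P_n$. We assume that each entry converges in $L^2(\nu)$, as a fixed polynomial does. Let $h_N$ be one entry, $h$ its limit, and $\hat h_{k,i}\in\mathcal P_n$ the corresponding entry of the field with coefficients $\mathbb E\boldsymbol w_{k,i}$. Our objective is to find $\hat h_{k,i}$.

## III. Performance Analysis

### A. Mean Convergence

Let $\mathcal A=A\otimes I_{Mn}$, $\mathcal H=\mathrm{diag}\{H_k\}$ and $\mathcal B=\mathcal A^T(I-\mathcal H)$. Taking expectations in (1) gives
$$\mathrm{col}\{w^o-\mathbb E\boldsymbol w_{k,i}\}=\mathcal B^i(\mathbb 1\otimes w^o).\tag{3}$$
The first lemma reduces the study of (3) to that of the sampling matrix $S=\mathrm{col}\{B_1,\dots,B_N\}$.

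**Lemma 1.** *The matrix $\mathcal B$ does not increase $\|\cdot\|_{b,\infty}$. There is $\kappa=\kappa(q)$ such that, for all $N\ge2$, $i\ge1$ and all vectors $y,w$,*
$$\|\mathcal B^i(\mathbb 1\otimes S^Ty)\|_{b,\infty}\le N^\kappa i^{-1/2}\|y\|,\tag{4}$$
$$\|(I-\mathcal B^i)(\mathbb 1\otimes w)\|_{b,\infty}\le N^\kappa i^{1/2}\|Sw\|.\tag{5}$$

*Proof:* See Appendix A.

In particular, for fixed $N$ and $i\to\infty$, every node converges in the mean to the interpolant whose coefficient vector has minimum norm.

### B. The Number of Aliases

We next introduce a density $\tau$ of mass $\alpha$. Informally, $\pi N\tau(t)$ is the highest frequency near $t$ of a polynomial that the network has not yet detected. The nodes cannot distinguish frequency zero from multiples of $2\pi N\rho(t)$. The number of positive multiples available is therefore
$$m(t)=\left\lfloor\frac{\tau(t)}{2\rho(t)}\right\rfloor.\tag{6}$$
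To each $\tau$ we attach the potential
$$\Phi(z)=\int_{-1}^1\log\frac{|z-t|}{1-t}\,\tau(t)\,dt .$$

*Special case:* If $\beta=0$, or if $\rho=1/2$ and $\alpha\ge\pi/2$, we set
$$\tau(t)=\frac{\alpha}{\pi\sqrt{1-t^2}}.\tag{7}$$
Then $\Phi(z)=\alpha\log|z+\sqrt{z^2-1}|$ vanishes on $[-1,1]$. For $t_0\in(-1,1)$ it satisfies
$$\Phi(t+\mathrm jy)-\Phi(t)=(\pi\tau(t_0)+o(1))|y|\quad\text{as }t+\mathrm jy\to t_0.\tag{8}$$

*General case:* For equally spaced nodes with $\alpha<\pi/2$, the density depends on time. For $\xi=(\xi_1,\xi_2)$ with $0\le\xi_1\le\xi_2\le1$, define
$$r(\phi)=\sqrt{1-\xi_1^2\cos^2\phi-\xi_2^2\sin^2\phi},$$
$$\Lambda(t)=\sqrt{\frac{|(t^2-\xi_1^2)(t^2-\xi_2^2)|}{1-t^2}}\int_0^{\pi/2}\frac{d\phi}{r(\phi)+\sqrt{1-t^2}},$$
$$\hat\alpha(\xi)=\int_0^{\pi/2}r(\phi)\,d\phi,\qquad \hat\beta(\xi)=\int_{\xi_1}^{\xi_2}\Lambda(t)\,dt,$$
and
$$\tau(t)=\begin{cases}\frac12-\Lambda(t)/\pi,&|t|<\xi_1,\\[2pt] \frac12,&\xi_1\le|t|\le\xi_2,\\[2pt] \frac12+\Lambda(t)/\pi,&\xi_2<|t|<1.\end{cases}\tag{9}$$

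**Lemma 2.** *(a) If $\xi_2<1$, the density (9) is positive, continuous and $O((1-t^2)^{-1/2})$, and has mass $\hat\alpha(\xi)$. Its potential satisfies (8). On $[-1,1]$ the potential equals $0$ for $|t|\ge\xi_2$, equals $-\hat\beta(\xi)$ for $|t|\le\xi_1$, and lies between these values elsewhere.*

*(b) For $0<\alpha<\pi/2$, the set $\{\hat\alpha=\alpha\}$ is an arc along which $\hat\beta$ increases continuously and strictly from $0$ to a finite value $\gamma(\alpha)$. If $\alpha\le1$, the arc ends at $(\sqrt{1-\alpha^2},1)$. If $\alpha>1$, it ends at $(0,\xi_2)$, where*
$$E(\xi_2):=\int_0^{\pi/2}\sqrt{1-\xi_2^2\sin^2\phi}\,d\phi=\alpha.\tag{10}$$

*Proof:* See Appendix B.

**Definition.** For $\rho=1/2$, $\alpha<\pi/2$ and $\beta>0$, let $\xi$ be the unique solution of
$$\hat\alpha(\xi)=\alpha,\qquad\hat\beta(\xi)=\min\{\beta,\gamma(\alpha)\}.$$
Define $\tau$ by (9) and $m$ by (6). If $\xi_2=1$, set $m\equiv0$. ∎

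### C. The Staircase Law

Let
$$D_m(s)=\frac1{2m+1}\sum_{l=-m}^me^{2\pi\mathrm jls}=\frac{\sin((2m+1)\pi s)}{(2m+1)\sin\pi s},$$
and put $\mathsf D_N(t)=D_{m(t)}(s(t))$. Define the offset $c_h$ as the solution of the linear equation
$$c_h=\int\frac{h-c_h}{2m+1}\,d\nu.\tag{11}$$
The offset appears because $T_0$ is normalized differently from the other $T_l$. We exclude the single degenerate situation in which $\rho$ is the density of $\nu$ and $\alpha$ is an even integer.

**Theorem 1.** *Let Assumptions 1 and 2 and the scaling (2) hold, with $i\ge N^{2\kappa+1}$. Suppose that the nodes are equally spaced, or that $\beta=0$. Then*
$$\boxed{\ \max_k\big\|\hat h_{k,i}-c_h-(h-c_h)\,\mathsf D_N\big\|_\nu\to0.\ }\tag{12}$$
*Consequently, for every interval $I$ and uniformly in $k$,*
$$\int_I(h_N-\hat h_{k,i})^2d\nu\to\int_I\frac{2m}{2m+1}(h-c_h)^2d\nu,\tag{13}$$
*and, when $M=1$,*
$$\|w^o-\mathbb E\boldsymbol w_{k,i}\|^2\to2\int\frac{2m}{2m+1}(h-c_h)^2d\nu-\Big(\int h\,d\nu-2c_h\Big)^2.\tag{14}$$
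*If $h$ is any nonzero polynomial, the limit (13) vanishes if and only if $m=0$ almost everywhere on $I$.*

*Proof:* See Appendices C and D.

The profile in (12) agrees with $h$ at every node. Its local average is $c_h+(h-c_h)/(2m+1)$, so the gain descends the staircase $1,\frac13,\frac15,\dots$.

For equally spaced nodes, the set $\{m=0\}$ is an interval $(-t_*,t_*)$. Indeed, (7) increases with $|t|$, and both factors of $\Lambda$ increase on $(\xi_2,1)$. In the special case,
$$t_*=\sqrt{(1-\alpha^2/\pi^2)_+}.\tag{15}$$
In the general case with $\xi_2<1$, $t_*$ is the root of $\Lambda(t)=\pi/2$ in $(\xi_2,1)$.

*Remark 1:* Since $i_N$ may grow arbitrarily fast, the case $\beta=\infty$ describes the minimum-norm interpolant itself. Expression (14) is then the limit of the rank-deficiency penalty in [1, Theorem 3], evaluated at one node. ∎

*Remark 2:* The field need not lie exactly in the span. An error of at most $\epsilon$ in its node values changes the mean iterates by at most $iN^{O(1)}\epsilon$, because $\mathcal B$ is non-expansive. Chebyshev truncation therefore extends (12) to every $C^\infty$ field on $[-1,1]$ at polynomial times. ∎

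*Remark 3:* The proof uses the basis only through $\|b_k\|\ge1$, a polynomial bound on $\sup|f|/\|f\|_\nu$ over $\mathcal P_n$, and identity (24). It therefore also applies to orthonormal Legendre polynomials, with $d\nu=dt/2$ and $c_h=0$ in (12) and (13), and with the same $m$ and the same excluded case. ∎

### D. Node Placement

**Theorem 2.** *(a) In the setting of Theorem 1 with $\beta=0$, every field is recovered in $L^2(\nu)$ if and only if*
$$\rho(t)\ge\frac{\alpha}{2\pi\sqrt{1-t^2}}\quad\text{on }(-1,1).$$
*No bounded density qualifies. The density of $\nu$ qualifies for every $\alpha<2$.*

*(b) Let $M=1$ and $h_N\equiv1$. For arbitrary node positions, every $k$ and $i$, and every realization of the data,*
$$\|w^o-\boldsymbol w_{k,i}\|^2\ge\frac12-\frac N{N_b}.$$
*Hence no placement recovers all fields when $\alpha>2$.*

*Proof:* (a) By (13), recovery of every field is equivalent to $\tau<2\rho$ almost everywhere. The ratio $\tau/(2\rho)$ is analytic and not identically one, so this is equivalent to $\tau\le2\rho$.

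(b) Write $t_\ell=\cos\theta_\ell$. By (1), every iterate $w$ is a combination of the $b_\ell$, so its entries have the form $w_l=\sum_\ell y_\ell\cos l\theta_\ell$. As in Prony's method, the $n\times n$ Toeplitz matrix $W=[w_{|l-l'|}]$ has rank at most $2N$. The corresponding matrix for $w^o$ is $I$. Each entry of $w^o-w$ occurs at most $2n$ times in $I-W$, so
$$n-2N\le\|I-W\|_F^2\le2n\|w^o-w\|^2.\qquad∎$$

## IV. Examples

The values below are evaluations of the formulas for equally spaced nodes. They are not simulations.

### A. A Constant Field at Subexponential Times

For $h\equiv1$, the limit (14) equals $\varepsilon/(2-\varepsilon)$, where
$$\varepsilon=\int\frac{2m}{2m+1}d\nu=\frac4\pi\sum_{l\ge1}\frac{\arcsin\min\{1,\alpha/(\pi l)\}}{4l^2-1}.$$

| $N_b/N$ | $1/2$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| Recovered fraction $t_*$ | 0.987 | 0.948 | 0.771 | 0.297 |
| Squared coefficient bias | 0.04 | 0.09 | 0.20 | 0.43 |

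In the first column, $S$ has full column rank and the algorithm is asymptotically unbiased. The displayed bias nevertheless persists through all subexponential times.

### B. Exponential Times

For $\alpha\le1$, the staircase disappears exactly when $\beta$ reaches $\gamma(\alpha)$. For $\alpha\ge\pi/2$, it never moves. For $1<\alpha<\pi/2$, it freezes at the position determined by (10). At the ratio $5/4$ of the first experiment in [1], the limiting recovered fraction is about $0.917$ at polynomial times and about $0.934$ in steady state.

## V. Conclusion

With proportionally many Chebyshev polynomials and equally spaced nodes, diffusion LMS interpolates correctly on an explicit central interval and divides the field among local aliases outside it. Repositioning the nodes can remove the defect below $N_b=2N$, and cannot above.

Theorem 1 concerns the mean estimate, so it gives lower bounds on the mean-square error. It provides no rate in $N$. For non-uniform nodes it covers only subexponential times.

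## Appendix A: Proof of Lemma 1

Here $\lesssim$ hides a power of $N$ that depends only on $q$. The first claim follows from $\|I-H_k\|\le1$ and the stochasticity of $A$.

Since $\|b_\ell\|\ge1$, the bound $H_k\le2I$ forces $\mu_kc_{\ell,k}R_{u,\ell}\le2I$. Together with $\sum_kc_{\ell,k}=1$ and Assumption 2, this gives
$$H_k\le2S^TS,\qquad S^TS\lesssim\sum_kH_k.\tag{16}$$
We use the inner product $\langle x,z\rangle=\sum p_kx_k^Tz_k$. Its norm $\|\cdot\|_p$ is equivalent to $\|\cdot\|_{b,\infty}$ within a factor $N^{q/2}$. Set
$$\Delta(x)=\|x\|_p^2-\|\mathcal Bx\|_p^2,\qquad\mathcal E(x)=\sum_{k<N}\|x_{k+1}-x_k\|^2+\sum_kx_k^TH_kx_k.$$
For $x'=(I-\mathcal H)x$ we have
$$\|x_k-x_k'\|^2\le2x_k^TH_kx_k\lesssim\|x_k\|^2-\|x_k'\|^2,$$
$$\|x'\|_p^2-\|\mathcal A^Tx'\|_p^2=\sum_kp_k\sum_{\ell<\ell'}a_{\ell,k}a_{\ell',k}\|x'_\ell-x'_{\ell'}\|^2\gtrsim\sum_{k<N}\|x'_{k+1}-x'_k\|^2.$$
Hence $\mathcal E\lesssim\Delta$.

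Next, $(I-\mathcal B)x=(I-\mathcal A^T)x'+\mathcal Hx$. The form $\langle z,(I-\mathcal A^T)x'\rangle$ is unchanged when $\mathbb 1\otimes z_1$ is subtracted from $z$ and $\mathbb 1\otimes x'_1$ from $x'$. Cauchy–Schwarz therefore gives
$$|\langle z,(I-\mathcal B)x\rangle|\lesssim\sqrt{\mathcal E(z)\mathcal E(x)}.\tag{17}$$
In particular, the left side is at most $K\sqrt{\Delta(z)\Delta(x)}$ for some $K\lesssim1$.

We derive from this the decay estimate characteristic of Ritt operators [13]. Let $x^{(l)}=\mathcal B^lx$ and $v^{(l)}=(I-\mathcal B)x^{(l)}$, and suppose $v^{(i)}\ne0$. Taking $z=v^{(l)}$ gives $\|v^{(l)}\|_p^4\le K^2\Delta(v^{(l)})\Delta(x^{(l)})$. So, for $l<i$,
$$\|v^{(l+1)}\|_p^{-2}-\|v^{(l)}\|_p^{-2}\ge\frac{\Delta(v^{(l)})}{\|v^{(l)}\|_p^4}\ge\frac1{K^2\Delta(x^{(l)})}.$$
Since $\sum_l\Delta(x^{(l)})\le\|x\|_p^2$, the right sides sum to at least $i^2/(K^2\|x\|_p^2)$. Thus $\|(I-\mathcal B)\mathcal B^i\|_p\le K/i$.

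Let $\mathcal B^*$ be the adjoint, let $\|z\|_p=1$, and put $z^{(l)}=\mathcal B^{*l}z$. Since $\Delta(x)\le2\langle x,(I-\mathcal B^*)x\rangle$, we obtain
$$\mathcal E(z^{(l)})\lesssim1/(l+1).$$
By (16), $\|Sx_k\|^2\lesssim\mathcal E(x)$ for every $x$ and $k$. Therefore
$$|\langle z,\mathcal B^i(\mathbb 1\otimes S^Ty)\rangle|\le\max_k\|Sz_k^{(i)}\|\,\|y\|\lesssim i^{-1/2}\|y\|,$$
which proves (4). Also by (16), $\mathcal E(\mathbb 1\otimes w)\le2N\|Sw\|^2$. Apply (17) to each term of
$$\langle z,(I-\mathcal B^i)(\mathbb 1\otimes w)\rangle=\sum_{l<i}\langle z^{(l)},(I-\mathcal B)(\mathbb 1\otimes w)\rangle$$
to obtain (5). ∎

## Appendix B: Proof of Lemma 2

(a) Let $Q(z)=\sqrt{(z^2-\xi_1^2)(z^2-\xi_2^2)/(z^2-1)}$ be the branch that is analytic off $[-1,1]$ and satisfies $Q(z)\sim z$ at infinity. Put
$$G(z)=Q(z)\int_0^{\pi/2}\frac{r\,d\phi}{r^2+z^2-1}.\tag{18}$$
Then $G$ is analytic off $[-1,1]$, satisfies $G(\bar z)=\overline{G(z)}$, and has $G(z)\sim\hat\alpha/z$.

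For $\operatorname{Im}z>0$, let $\sigma=\sqrt{1-z^2}$ with $\operatorname{Re}\sigma>0$, so that $\sqrt{z^2-1}=\mathrm j\sigma$. The identities
$$\frac r{r^2-\sigma^2}=\frac1{r+\sigma}+\frac\sigma{r^2-\sigma^2},\qquad\int_0^{\pi/2}\frac{d\phi}{r^2-\sigma^2}=\frac\pi{2\sqrt{(z^2-\xi_1^2)(z^2-\xi_2^2)}}$$
give
$$G(z)=-\frac{\mathrm j\pi}2+Q(z)\int_0^{\pi/2}\frac{d\phi}{r+\sigma}.$$
Since $r\ge\sqrt{1-\xi_2^2}>0$, the function $G$ extends continuously to $(-1,1)$ from above. It is $O(|1-z^2|^{-1/2})$ near $\pm1$.

The points $\pm\xi_1,\pm\xi_2$ cut $(-1,1)$ into five intervals. From left to right, $Q/|Q|$ has boundary values $-\mathrm j,-1,\mathrm j,1,-\mathrm j$ on them. Hence $\operatorname{Im}G=-\pi\tau$ on $(-1,1)$. Also, $\operatorname{Re}G=\operatorname{sgn}(t)\Lambda(t)$ for $\xi_1<|t|<\xi_2$, and $\operatorname{Re}G=0$ elsewhere. For $|t|<\xi_1$ the integral in (18) is negative, so $\tau>0$ there too.

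Cauchy's formula now gives $G(z)=\int\tau(t)(z-t)^{-1}dt$, so $\tau$ has mass $\hat\alpha$. The claims about $\Phi$ follow from $\partial_t\Phi=\operatorname{Re}G$, $\partial_y\Phi=-\operatorname{Im}G$ and $\Phi(1)=0$.

(b) The function $\hat\alpha$ is continuous and strictly decreasing in each variable. It equals $\frac\pi2\sqrt{1-\xi_2^2}$ on the diagonal, $E(\xi_2)$ when $\xi_1=0$, and $\sqrt{1-\xi_1^2}$ when $\xi_2=1$. Its level set is thus an arc from the diagonal to the stated endpoint.

On $[\xi_1,\xi_2]$ we have $\Lambda\le\pi/(2\sqrt{1-t^2})$, so $\hat\beta$ is finite and continuous. It vanishes on the diagonal. It remains to prove that $\hat\beta$ is injective on the part of the arc where $\xi_2<1$.

Suppose that two points give the same $\hat\beta$, with densities $\tau,\tilde\tau$ and potentials $\Phi,\tilde\Phi$. Wherever $\Phi>\tilde\Phi$, we have $\Phi>-\hat\beta$ and $\tilde\Phi<0$, so $\tau\ge\frac12\ge\tilde\tau$. By symmetry,
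$$\int(\Phi-\tilde\Phi)(\tau-\tilde\tau)\,dt\ge0.$$
This integral is minus the logarithmic energy of $\tau-\tilde\tau$. That energy is strictly positive for the difference of two distinct compactly supported measures of equal mass and finite energy [14, Lemma I.1.8]. Hence $\tau=\tilde\tau$, and $\tau$ determines $\xi$. ∎

## Appendix C: Local Approximation

In this appendix we exclude the case $\xi_2=1$, and we put $\beta_*=-\min_{[-1,1]}\Phi$. This number is finite and at most $\beta$. Positive constants $K_1,K_2,\dots$ do not depend on $N$.

The next lemma builds an interpolation set from nodes and auxiliary points. A similar device appears in [15].

**Lemma 3.** *For large $N$ there is a set $Z\subset[-1,1]$ of $n$ points such that $\Phi=0$ on $Z\setminus X$ and $\Phi=-\beta$ on $X\setminus Z$. A suitably scaled polynomial $\Omega$ of degree $n$ with zero set $Z$ satisfies*
$$|\Omega(z)|=\operatorname{dist}(z,Z)\,e^{N\Phi(z)+o(N)}\tag{19}$$
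*uniformly on compact sets. Uniformly on compact sets and over $f\in\mathcal P_n$,*
$$|f(z)|\le e^{N\Phi(z)+o(N)}\big(\|f\|_\nu+e^{\beta_*N}\|f\|_X\big).\tag{20}$$

*Proof:* If $\beta=0$, take the zeros of $T_n$. Otherwise the nodes are equally spaced. Put $\xi=(0,0)$ if $\alpha\ge\pi/2$. Let $\tau_1=\min\{\tau,\frac12\}$ and $\tau_2=\tau-\tau_1$, so that $\tau_2$ has positive mass. Form $Z$ from three groups:

- All nodes with $|t_k|\ge\xi_1$.
- Those nodes in $(-\xi_1,\xi_1)$ at which the sequence $\lfloor(N+1)\int_{-1}^{t_k}\tau_1\rfloor$ increases. Its increments are $0$ or $1$.
- Equally spaced quantiles of $\tau_2$, taken in $\xi_2\le|t|\le1$, as many as bring the total to $n$. A quantile within $N^{-3}$ of a node is moved away from the origin by $2N^{-3}$.

The values of $\Phi$ on $Z\setminus X$ and $X\setminus Z$ follow from Lemma 2, or from (7) when $\alpha\ge\pi/2$. Here $X\setminus Z$ is empty unless $\xi_1>0$, in which case $\hat\beta(\xi)=\beta$.

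The first two groups place $N\int_I\tau_1+O(1)$ points in each interval $I$. Also, $\int_I\tau=O(|I|^{1/2})$. Thus, in both constructions:

- $N^{-1}\sum_{\zeta\in Z}\delta_\zeta$ converges weakly to $\tau$;
- the points are $N^{-3}$-separated;
- $\#(Z\cap I)\le K_1(N|I|^{1/2}+1)$.

Consider $N^{-1}\sum\log|z-\zeta|$ with the point nearest to $z$ omitted. If the kernel is replaced by $\log\max\{|z-\zeta|,\epsilon\}$, the sum converges locally uniformly, by weak convergence and equicontinuity. The replacement changes the sum by at most
$$\frac{K_1}N\int_{N^{-3}/2}^\epsilon\big(N\sqrt{2x}+1\big)\frac{dx}x=O\Big(\sqrt\epsilon+\frac{\log N}N\Big).$$
It changes the integral against $\tau$ by $O(\sqrt\epsilon)$. This proves (19), and also $|\Omega'(\zeta)|=e^{N\Phi(\zeta)+o(N)}$.

Inequality (20) now follows from Lagrange's formula
$$f(z)=\sum_{\zeta\in Z}\frac{f(\zeta)\,\Omega(z)}{\Omega'(\zeta)(z-\zeta)}.$$
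At nodes use $\Phi\ge-\beta_*$. At the other points use $\Phi=0$ and $|f|\le\sqrt{2n}\|f\|_\nu$. ∎

Call $t_0\in(-1,1)$ *regular* if $\tau(t_0)/(2\rho(t_0))$ is not an integer. The regular points form an open set of full measure. This follows from analyticity in case (7), and from the strict monotonicity of $\Lambda$ on $(\xi_2,1)$ in case (9).

The following lemma separates a field into a part that the network has not seen and a part that it has already learned.

**Lemma 4.** *Let $\chi$ be continuous with compact support in the regular set. There are $\eta>0$ and $K_2$ such that, for large $N$:*

*(a) Some $f_N\in\mathcal P_n$ satisfies $\|f_N-\chi(1-\mathsf D_N)\|_\nu\to0$ and $\|f_N\|_X\le e^{-(\beta+\eta)N}$, where $e^{-\infty}=0$.*

*(b) Uniformly over $f\in\mathcal P_n$,*
$$\Big|\int f\chi\mathsf D_N\,d\nu\Big|\le o(1)\|f\|_\nu+K_2\big(1+e^{(\beta_*-\eta)N}\big)\|f\|_X.$$

*Proof:* By a finite partition of unity, we may assume that $\chi$ is supported in $I=(t_0-\delta,t_0+\delta)$, where $t_0$ is regular and $\delta$ is chosen below. In (b) we may replace $d\nu$ by $dt$, absorbing the density into $\chi$.

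*Choice of contour.* Let $m=m(t_0)$, so that $2m\rho(t_0)<\tau(t_0)<2(m+1)\rho(t_0)$. Near $t_0$ we have $\operatorname{Im}F(t+\mathrm jy)=(\rho(t_0)+o(1))y$. By (8), there are $\theta,\delta>0$ such that
$$2\pi m|\operatorname{Im}F(z)|+2\theta|y|\le\Phi(z)-\Phi(t)\le2\pi(m+1)|\operatorname{Im}F(z)|-2\theta|y|\tag{21}$$
for $z=t+\mathrm jy$ with $|t-t_0|\le3\delta$ and $|y|\le\delta$.

Shrink $\delta$ so that, near this rectangle, $F$ is analytic and bi-Lipschitz, $\operatorname{Im}F$ has the sign of $y$, and $m(t)=m$. If $m\ge1$, then $\tau(t_0)>2\rho(t_0)$, so we may also assume $\Phi(t)=0$ for $|t-t_0|\le3\delta$.

The set $X\cup Z$ has $O(N)$ points. Each component of $\{2\delta\le|t-t_0|\le3\delta\}$ therefore contains a window of length $N^{-2}$ at distance at least $N^{-2}$ from $X\cup Z$. Let $\Gamma$ be a positively oriented rectangle with horizontal sides at $y=\pm\delta$ and vertical sides through points $t_-$ and $t_+$ of these windows.

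With $\lambda=\theta/\delta$, define the entire function
$$\chi_N(z)=\sqrt{\lambda N/\pi}\int\chi(x)e^{-\lambda N(z-x)^2}dx.$$
It tends to $\chi$ uniformly on $\mathbb R$, and
$$|\chi_N(z)|\le K_3\sqrt N\,e^{\lambda N(y^2-\operatorname{dist}(t,I)^2)}.$$
On $\Gamma$ we have $\lambda y^2\le\theta|y|$, and either $|y|=\delta$ or $\operatorname{dist}(t,I)\ge\delta$. Hence
$$|\chi_N(z)|\,e^{-2\theta N|y|}\le K_3\sqrt N\,e^{-\theta\delta N}\quad\text{on }\Gamma.\tag{22}$$
We take $\eta=\theta\delta/2$.

*Part (a).* If $m=0$, take $f_N=0$. Otherwise put $\varphi=\chi_N\cdot(1-D_m(s))$. This function vanishes at the nodes. Since $|D_m(s)|\le e^{2\pi m|\operatorname{Im}s|}$, relations (19), (21) and (22) give
$$|\varphi/\Omega|\le e^{-\theta\delta N+o(N)}\quad\text{on }\Gamma.$$
Let $f_N\in\mathcal P_n$ equal $\varphi$ at the points of $Z$ inside $\Gamma$, and zero at the other points of $Z$. It does not depend on the positions of $t_\pm$ in their windows. For $t\in[-1,1]$ off $\Gamma$, the residue theorem gives
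$$\varphi(t)1_{(t_-,t_+)}(t)-f_N(t)=\frac{\Omega(t)}{2\pi\mathrm j}\oint_\Gamma\frac{\varphi(z)\,dz}{\Omega(z)(z-t)}.$$
For each $t$ we can choose $t_\pm$ so that $\operatorname{dist}(t,\Gamma)\ge N^{-2}/2$. The right side is then at most $|\Omega(t)|e^{-\theta\delta N+o(N)}$ in modulus.

Since $\Phi\le0$ on $[-1,1]$, it follows that $f_N-\chi(1-\mathsf D_N)\to0$ uniformly. At a node, either $\Omega=0$ or $|\Omega|\le e^{-\beta N+o(N)}$, by Lemma 3. This proves (a).

*Part (b).* Write $(2m+1)D_m(s)=J_+-J_-$, where
$$J_\pm=\frac{e^{\pm\mathrm j(2m+1)\pi s}}{2\mathrm j\sin\pi s}.$$
Let $\Gamma_+$ and $\Gamma_-$ be the upper and lower halves of $\Gamma$, both directed from $t_-$ to $t_+$. The poles of $J_-$ inside $\Gamma$ are the nodes, with residues $1/(2\pi\mathrm js'(t_k))$. Therefore
$$(2m+1)\int_{t_-}^{t_+}f\chi_ND_m(s)\,dt=\sum_{t_-<t_k<t_+}\frac{f(t_k)\chi_N(t_k)}{s'(t_k)}+\int_{\Gamma_+}f\chi_NJ_+\,dz-\int_{\Gamma_-}f\chi_NJ_-\,dz.\tag{23}$$
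Since $s'=(N+1)\rho$, the sum is $O(\|f\|_X)$.

On $\Gamma_\pm$, the distance from $s$ to $\mathbb Z$ is at least a constant times $1/N$. Thus
$$|J_\pm|=\frac{e^{-2\pi(m+1)|\operatorname{Im}s|}}{|1-e^{\pm2\pi\mathrm js}|}\le K_4N\,e^{-2\pi(m+1)|\operatorname{Im}s|}.$$
By (20)–(22) and $\Phi(t)\le0$, both contour integrals are at most
$$e^{-\theta\delta N+o(N)}\big(\|f\|_\nu+e^{\beta_*N}\|f\|_X\big).$$
Finally, replacing $\chi_N$ by $\chi$ on the left of (23) costs $o(1)\|f\|_\nu$. ∎

## Appendix D: Proof of Theorem 1

The Euclidean inner product of the coefficient vectors of $f,g\in\mathcal P_n$ is
$$[f,g]=2\int fg\,d\nu-\int f\,d\nu\int g\,d\nu.\tag{24}$$
This formula defines an inner product on all of $L^2(\nu)$, with $\|f\|_\nu^2\le[f,f]\le2\|f\|_\nu^2$.

Both $D_m$ and $D_m^2$ have average $1/(2m+1)$ over a period, and $|D_m|\le1$ on $\mathbb R$. Apply the Riemann–Lebesgue lemma in the variable $F(t)$ on each level set of $m$, and sum by dominated convergence. This gives, for $\psi\in L^1(\nu)$,
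$$\lim\int\psi\mathsf D_N\,d\nu=\lim\int\psi\mathsf D_N^2\,d\nu=\int\frac{\psi}{2m+1}\,d\nu.\tag{25}$$

We write the proof for $M=1$. For general $M$, decompose each entry in the same way and use the linearity of (3).

*Decomposition.* First exclude the case $\xi_2=1$. Fix $\epsilon>0$, and choose $\chi$ as in Lemma 4 with $\|h-c_h-\chi\|_\nu\le\epsilon$. Take $f_N$ from Lemma 4(a) and put $g_N=h_N-f_N$. Then
$$\|g_N-c_h-\chi\mathsf D_N\|_\nu\le\epsilon+o(1).\tag{26}$$
For $f\in\mathcal P_n$,
$$[c_h+\chi\mathsf D_N,f]=2\int f\chi\mathsf D_N\,d\nu+\Big(c_h-\int\chi\mathsf D_N\,d\nu\Big)\int f\,d\nu.$$
By (11) and (25), the term in parentheses has modulus at most $\epsilon+o(1)$.

Identify polynomials with their coefficient vectors. Lemma 4(b) and (26) show that, for large $N$ and all $w$,
$$|g_N^Tw|\le4\epsilon\|w\|+L_N\|Sw\|,\qquad L_N=2K_2\big(1+e^{(\beta_*-\eta)N}\big).$$
The right side is the support function of the compact convex set $\{e+S^Ty:\|e\|\le4\epsilon,\ \|y\|\le L_N\}$. Hence $g_N$ belongs to this set, and
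$$w^o=f_N+S^Ty+e,\qquad\|y\|\le L_N,\quad\|e\|\le4\epsilon.$$

*Evolution.* Insert the three terms into (3).

- By (5), $\mathbb 1\otimes f_N$ moves by at most $N^{\kappa+1/2}i^{1/2}\|f_N\|_X$. This tends to zero by (2) and Lemma 4(a).
- By (4), the second term contributes at most $N^\kappa i^{-1/2}L_N$. This tends to zero because $i\ge N^{2\kappa+1}$ and $\beta_*\le\beta$.
- The third term contributes at most $4\epsilon$.

Thus $\max_k\|\hat h_{k,i}-g_N\|_\nu\le4\epsilon+o(1)$. With (26) and the choice of $\chi$, the upper limit of the left side of (12) is at most $6\epsilon$. This proves (12). Limits (13) and (14) follow from (12), (24) and (25).

*The case $\xi_2=1$.* Here $\alpha\le1$, $\beta\ge\gamma(\alpha)$ and $m\equiv0$, so we must show that the error tends to zero. Take $0<\beta'<\gamma(\alpha)$, with associated quantities $\xi'$ and $c_h'$, and apply (14) at the earlier time $\lceil e^{2\beta'N}\rceil$. By Lemma 1, the largest node error does not increase afterwards. The upper limit of its square is therefore at most
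$$2\int_{|t|>\xi_2'}(h-c_h')^2d\nu.$$
By (11), $|c_h'|\le\|h\|_\nu$. By Lemma 2(b), $\xi_2'\to1$ as $\beta'\uparrow\gamma(\alpha)$. The bound therefore tends to zero.

*Polynomial fields.* If $h\equiv c_h$, then (11) gives $c_h=0$. So, for a nonzero polynomial $h$, the polynomial $h-c_h$ has only finitely many zeros. The last assertion now follows from (13). ∎
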